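# A Sharp Bandwidth Threshold for the Proximity of the Simple and Kernel Estimates of the Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel estimate, with bandwidth $h_n$, of a density $f$ on $\mathbb R^d$. We compare a maximizer $\hat\theta_n$ of $f_n$ over $\mathbb R^d$ with a maximizer $\theta_n$ over the sample. We assume that $f$ has a well separated, nondegenerate mode near which it is $C^2$, and that $h_n\to0$ and $nh_n^d/\log n\to\infty$. The kernel is even, $C^3$ and compactly supported, and it is nonnegative unless $f$ is uniformly continuous. We prove that $n^{1/d}(\theta_n-\hat\theta_n)$ is tight if and only if $nh_n^d/(\log n)^{d/2}\to\infty$, and in that case we give the limit law of the standardized difference. When this ratio tends to zero, the two estimates are asymptotically independent. When it has a finite positive limit, their joint limit law is an explicit mixture of equality and independence.

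*Index Terms* — Multivariate density, mode, kernel estimate, Poisson process, phase transition.

*AMS Classification*: 62G05, 62G20, 60G70.

## 1 Introduction

Since Parzen [15], the usual way to locate the mode $\theta$ of a density $f$ on $\mathbb R^d$ has been to maximize the kernel estimate
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),$$
where $X_1,\dots,X_n$ are independent with density $f$. Limit theorems for $\hat\theta_n\in\operatorname{argmax}_{\mathbb R^d}f_n$ can be found in Romano [18] and in Mokkadem and Pelletier [14]. A global search is costly, and Abraham, Biau and Cadre [1] studied the substitute
$$\theta_n\in\operatorname{argmax}_{\{X_1,\dots,X_n\}}f_n .$$
In [2], they proved that
$$r_n\|\theta_n-\hat\theta_n\|\xrightarrow{P}0\quad\text{whenever } r_n^d\log n/n\to0. \tag{1.1}$$
Their key hypothesis is that the Hessian of $f_n$ converges uniformly to that of $f$ near $\theta$. For the kernels considered below, this forces $nh_n^{d+4}\to\infty$. It therefore excludes the standard choice $h_n\asymp n^{-1/(d+4)}$ and all smaller bandwidths.

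Later work on maximization over the sample bounds the distance to $\theta$ itself: see Dasgupta and Kpotufe [9], Jiang [10], and Sinha and Tosh [20]. For the much finer comparison between $\theta_n$ and $\hat\theta_n$, we know of no published improvement of (1.1). The paper [2] is still the reference on this point in Chacón [6] and in Yamasaki and Tanaka [22].

Here we determine exactly when (1.1) holds, among all bandwidths with $h_n\to0$ and $nh_n^d/\log n\to\infty$. The condition is
$$nh_n^d/(\log n)^{d/2}\to\infty .$$
Under it, the logarithm in (1.1) can be removed, and the rate $n^{-1/d}$ is exact. We also describe how the two estimates separate when the condition fails. The assumptions on the mode are those of [2], but our class of kernels is smaller. They are even, $C^3$ and compactly supported, so the Gaussian kernel is not covered. For signed kernels we also ask that $f$ be uniformly continuous.

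The three regimes we find are analogous to the dense, Pickands and sparse grids of Piterbarg [16], who compared the continuous and discrete maxima of a stationary Gaussian process (see Tan and Wang [21] for fields). In our problem the field is not Gaussian, and the grid is the random sample that generates the field. Section 2 contains the hypotheses and results, and Section 3 the proofs.

## 2 Notation, hypotheses and main results

### 2.1 Proximity and separation of $\theta_n$ and $\hat\theta_n$

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $V_d$ for the volume of $B(0,1)$, and $\mathrm Hg$ for the Hessian of $g$. Ties in the definitions of $\theta_n$ and $\hat\theta_n$ may be broken in any measurable way. Our hypotheses are as follows.

**A1** The density $f$ is $C^2$ near $\theta$, and $\mathrm Hf(\theta)$ is negative definite.

**A2** For each $\varepsilon>0$, $\sup_{\|x-\theta\|>\varepsilon}f(x)<f(\theta)$.

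**A3** The kernel $K$ is even and $C^3$, vanishes outside $B(0,1)$, and has integral one. Either $K\ge0$ or $f$ is uniformly continuous.

**A4** $h_n\to0$ and $nh_n^d/\log n\to\infty$.

Hypotheses **A1** and **A2** are **H1** and **H2** of [2], and **A4** is the usual condition for uniform consistency of $f_n$. Nothing is assumed about the convergence of $\hat\theta_n$ or of the derivatives of $f_n$. Put
$$q_n=\frac{nh_n^d}{(\log n)^{d/2}},\qquad \sigma^2=\int K^2,\qquad \mathrm G=\int\nabla K\,\nabla K^\top .$$
The matrix $\mathrm G$ is positive definite. If $-\mathrm Hf_n(\hat\theta_n)$ is positive definite, let $\Sigma_n$ be its positive multiple with determinant one. Otherwise, let $\Sigma_n$ be the identity.

**Theorem 2.1 (Exact range of proximity)** *Under* **A1**–**A4**, *the following statements are equivalent.*

*(i) $q_n\to\infty$.*

*(ii) The sequence $n^{1/d}(\theta_n-\hat\theta_n)$ is tight.*

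*(iii) Property (1.1) holds.*

*(iv) $(\log n)^{(d+2)/8}\,\|\theta_n-\hat\theta_n\|\xrightarrow{P}0$.*

*When they hold,*
$$\big(nf(\theta)\big)^{1/d}\,\Sigma_n^{1/2}(\theta_n-\hat\theta_n)\xrightarrow{\mathcal D}\zeta, \tag{2.1}$$
*where $\zeta$ has density $\exp(-V_d\|x\|^d)$.*

For $d\le2$, statement (i) follows from **A4**. For $d\ge3$ there is a gap: the distance between the estimates is either of order $n^{-1/d}$, or not even negligible compared with a negative power of $\log n$.

To describe the transition, let $0<q<\infty$ and take independent variables $\ell,\ell'$ with common law
$$\mathbf P(\ell>x)=\exp\Big(-\frac{q\,f(\theta)V_d\,\sigma^d}{\sqrt{\det\mathrm G}}\;x^{d/2}\Big),\qquad x\ge0. \tag{2.2}$$
Define
$$p(q)=\mathbf E\Big[\frac1{\mathbf E\big(e^{(\ell-\ell')_+}\mid\ell\big)}\Big],\qquad p(0)=0,\qquad p(\infty)=1 .$$
Since $\ell$ scales as $q^{-2/d}$, the function $p$ is continuous and strictly increasing on $[0,\infty]$.

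**Theorem 2.2 (The transition)** *Suppose that* **A1**–**A4** *hold, that $nh_n^{d+4}\to0$, and that $q_n\to q\in[0,\infty]$. Put $L_n=\frac d4\log\big(1/(nh_n^{d+4})\big)$. Then the law of*
$$(2nh_n^dL_n)^{1/4}\,\big(\hat\theta_n-\theta,\ \theta_n-\theta\big)$$
*converges to*
$$p(q)\,\mathcal L(Z,Z)+\big(1-p(q)\big)\,\mathcal L(Z,Z'),$$
*where $Z$ and $Z'$ are independent with law $\mathcal N\big(0,\ \sigma\sqrt{f(\theta)}\,[-\mathrm Hf(\theta)]^{-1}\big)$.*

When $q<\infty$, the condition $nh_n^{d+4}\to0$ is automatic and $L_n\sim\log n$.

The threshold has a simple explanation. For such bandwidths, $f_n$ has many bumps near $\theta$, and the heights of the highest ones differ by about $(nh_n^d\log n)^{-1/2}$. A bump stays within this margin of its summit on a ball of radius about $h_n/\sqrt{\log n}$. Such a ball contains about $q_n$ observations.

### 2.2 Application

Theorem 2.1 transfers limit laws from $\hat\theta_n$ to $\theta_n$, including at the standard bandwidth.

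**Corollary 2.1 (Limit laws)** *Assume* **A1**–**A4** *and $q_n\to\infty$. If $v_n=o(n^{1/d})$ and $v_n(\hat\theta_n-\theta)$ converges in distribution, then $v_n(\theta_n-\theta)$ has the same limit. In particular, if $nh_n^{d+4}\to c\in(0,\infty)$, then*
$$\frac{\theta_n-\theta}{h_n}\xrightarrow{\mathcal D}\operatorname*{argmax}_{t\in\mathbb R^d}\Big\{\sqrt{f(\theta)/c}\;W(t)+\tfrac12t^\top\mathrm Hf(\theta)\,t\Big\},$$
*where $W$ is the convolution of $K$ with standard Gaussian white noise.*

## 3 Proofs

### 3.1 Proofs of the main results

We often omit the index $n$, which is always taken large. The letter $C$ denotes positive constants independent of $n$, and "w.h.p." means with probability tending to one. Put
$$m=nh^df(\theta),\qquad \mathrm A=-\mathrm Hf(\theta)/f(\theta),\qquad \beta=h^2\sqrt m .$$

**Reduction to a Poisson sample.** For any probability $Q$, at most $C/\varepsilon$ lattice cubes of side $h$ contain a point $x$ with $Q(B(x,h))>\varepsilon$. As $K$ is Lipschitz, the functions $K((x-\cdot)/h)$ therefore have $L^1(Q)$ covering numbers at most $C\varepsilon^{-d-1}$. Their second moments under $f$ are $O(h^d)$, and $nh^d/\log n\to\infty$. Under these conditions, Pollard [17, Theorem II.37] gives $\sup|f_n-\mathbf Ef_n|\xrightarrow{P}0$.

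Moreover, $\mathbf Ef_n\to f$ uniformly near $\theta$, and $\limsup_n\sup_{\|x-\theta\|>\varepsilon}\mathbf Ef_n(x)<f(\theta)$ by **A2** and **A3**. The observation nearest to $\theta$ tends to $\theta$, so both estimates are consistent. Choose $\rho_n\to0$ so slowly that both lie in $B(\theta,\rho_n)$ w.h.p. and that $h+(\log n/m)^{1/4}=o(\rho_n)$.

Let $D=B(0,\rho_n/h)$ and $w(t)=f(\theta+ht)/f(\theta)\le1$. By **A1**, uniformly on $2D$,
$$\mathrm Hw=-h^2(\mathrm A+o(1)),\qquad \|\nabla w(t)\|\le Ch^2\|t\|,\qquad w(t)=1-\tfrac{1+o(1)}2h^2\,t^\top\mathrm At\to1. \tag{3.1}$$
Let $\Pi$ be a Poisson process with intensity $mw$, and set
$$F(t)=\sum_{T\in\Pi}K(t-T).$$
A binomial law and the Poisson law with the same mean differ in total variation by at most the success probability. We can thus couple so that, w.h.p., $\Pi$ coincides on $2D$ with $\{(X_i-\theta)/h\}$. Then $F(t)=nh^df_n(\theta+ht)$ near $D$. It is therefore enough to study arbitrary maximizers
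$$\hat t\in\operatorname{argmax}_DF,\qquad t^*\in\operatorname{argmax}_{\Pi\cap D}F,$$
which stand for $(\hat\theta_n-\theta)/h$ and $(\theta_n-\theta)/h$. We shall use Mecke's formula [13, Theorem 4.1]:
$$\mathbf E\sum_{T\in\Pi}\Phi(T,\Pi)=\int\mathbf E\,\Phi(x,\Pi\cup\{x\})\,mw(x)\,dx .$$

The theorems rest on four auxiliary results, proved in Sections 3.2–3.5.

**An isolated maximum.** Say that condition **(S)** holds if $B(\hat t,1)\subset D$ w.h.p. and there are deterministic sequences $\kappa,\gamma\to\infty$, with $\kappa m^{-2/d}=o(\gamma)$, such that:

- (a) $\Gamma_n=-\mathrm HF(\hat t)/\kappa$ converges in law to an almost surely positive definite matrix $\Gamma$;
- (b) $\sup_{B(\hat t,\delta_n)}\|\mathrm HF/\kappa+\Gamma_n\|\xrightarrow{P}0$ for every sequence $\delta_n\to0$;
- (c) for every $\delta>0$, w.h.p. $F\le F(\hat t)-\gamma$ on $D\setminus B(\hat t,\delta)$.

**Proposition 3.1** *Under* **(S)**, *the sequence $m^{1/d}(t^*-\hat t)$ is tight and (2.1) holds.*

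**Lemma 3.1** *If $\beta\to\beta_0\in(0,\infty]$, then* **(S)** *holds, and $\hat t$ converges in law to the almost surely unique maximizer of $\Xi(t)=W(t)/\beta_0-t^\top\mathrm At/2$.*

**Small bandwidths.** Suppose now that $\beta\to0$. Let $\psi(\lambda)=\int(e^{\lambda K}-1)$, and for $\lambda>0$ put
$$a=\lambda\sqrt m,\qquad b=(m\lambda h^2)^{-1/2}=(a\beta)^{-1/2},\qquad u=m\psi'(\lambda).$$
We choose $\lambda$ so that
$$\lambda u-m\psi(\lambda)=\log\big(a^{d-1}b^d\big). \tag{3.2}$$
As $\lambda\to0$, the left side is $(1+o(1))\sigma^2a^2/2$. The right side is $L_n+(d/2-1)\log a+O(1)$, where $L_n\to\infty$ and $L_n=O(\log n)=o(m)$. The intermediate value theorem gives a solution with
$$a^2\sim2L_n/\sigma^2,\qquad\lambda\to0,\qquad a,b\to\infty,\qquad bh=(a^2m)^{-1/4}. \tag{3.3}$$
Since $abh=\sqrt\lambda=o(\rho_n)$, we have $B(0,2ab)\subset D$. Put $c_n=m/a^d$. If $q_n\to q\in[0,\infty]$, then
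$$c_n\to c=qf(\theta)(\sigma^2/2)^{d/2}.$$

Let $R=K*K$. Then $R(s)<R(0)$ for $s\neq0$, and $\mathrm HR(0)=-\mathrm G$. Define
$$Y=\lambda(F-u),\qquad \Delta_r(t)=\Big\|\frac{F(t+\cdot)-F(t)}{m\lambda}-\big(R-R(0)\big)\Big\|_{C^2(B(0,r))}.$$
A point $t\in D$ is *high* if $Y(t)\ge-(d+1)\log a$. A point $\tau\in D$ is a *peak* if it is the only maximizer of $F$ on $B(\tau,1)$. Distinct peaks are more than one unit apart. The *loss* of a peak is
$$\ell(\tau)=Y(\tau)-\max_{T\in\Pi\cap B(\tau,1)}Y(T)\in[0,\infty].$$

**Lemma 3.2** *Let $\beta\to0$ and fix $r,\eta,\delta>0$. The expected number of unit lattice cubes containing a high point $t$ with $\|t\|>ab$ or $\Delta_r(t)>\eta$ tends to zero. Moreover, w.h.p. every high point is within distance $\delta$ of a peak that is at least as high.*

On $\mathbb R^d\times\mathbb R$, let
$$\mu(dz,dy)=\frac{e^{-z^\top\mathrm Az/2-y}}{\sigma\sqrt{2\pi}}\,dz\,dy,\qquad\text{and put}\quad \nu=\frac{\sqrt{\det\mathrm G}}{(2\pi)^{d/2}} .$$

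**Proposition 3.2** *Let $\beta\to0$. The following limits hold in law for the vague topology.*

1. *The points $(\tau/b,Y(\tau))$, indexed by the peaks, converge to a Poisson process with intensity $\nu\mu$.*
2. *If $q_n\to q\in(0,\infty)$, they converge jointly with their losses, which become independent marks with law (2.2).*
3. *If $q_n\to0$, they converge jointly with the points $(T/b,Y(T)-\log c_n)$, $T\in\Pi\cap D$, whose limit is an independent Poisson process with intensity $\mu$.*

*In each case and for each $y_0$, the expected number of points $(z,y)$ with $y\ge y_0$ and $\|z\|+y>M$ tends to zero as $n\to\infty$ and then $M\to\infty$.*

The last assertion ensures that the highest points converge to the highest points of the limit. In particular, $\hat t$ is w.h.p. high, and by Lemma 3.2 it is the highest peak.

**Proof that (i) implies (ii) and (2.1)** Passing to subsequences, we may assume that $\beta\to\beta_0\in[0,\infty]$. By Proposition 3.1, it suffices to check **(S)**. Lemma 3.1 does so if $\beta_0>0$.

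If $\beta_0=0$, then $c_n\to\infty$. Take
$$\kappa=m\lambda,\qquad\gamma=\lambda^{-1}\big(\lambda+c_n^{-2/d}\big)^{1/2}.$$
Both tend to infinity, $\lambda\gamma\to0$, and $\kappa m^{-2/d}=\lambda^{-1}c_n^{-2/d}=o(\gamma)$. By Lemma 3.2, $\|\hat t\|\le ab$ w.h.p. and $\Delta_1(\hat t)\xrightarrow{P}0$. This gives (a), with $\Gamma=\mathrm G$, and (b).

For (c), w.h.p. any $s\in D\setminus B(\hat t,\delta)$ with $Y(s)>Y(\hat t)-\lambda\gamma$ is high. It then lies within $\delta/2$ of a peak that is at least as high, and this peak is not $\hat t$. But the difference of $Y$ between the two highest peaks converges in law to a positive variable, whereas $\lambda\gamma\to0$. Hence w.h.p. no such $s$ exists. ■

**Proof of Theorem 2.2** By (3.3), it suffices to show that $(\hat t/b,t^*/b)$ converges to the stated mixture, with $Z$ and $Z'$ of law $\mathcal N(0,\mathrm A^{-1})$. Since $\mu$ is a product measure, the locations $z$ in the limit processes, ranked by height, are independent $\mathcal N(0,\mathrm A^{-1})$ vectors. They are also independent of the heights and marks.

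If $q=\infty$, we have just shown that $t^*-\hat t\xrightarrow{P}0$, and part 1 of Proposition 3.2 gives the result. If $q=0$, it follows from part 3.

Let $0<q<\infty$. By part 2, $t^*$ is w.h.p. high. By Lemma 3.2, it lies within one unit of a high peak, and this peak maximizes $Y(\tau)-\ell(\tau)$ among the high peaks. Losses are nonnegative, so the last assertion of Proposition 3.2 also applies to this maximization. Hence $(\hat t/b,t^*/b)$ converges to $(z_i,z_j)$, where $i$ maximizes $y$ and $j$ maximizes $y-\ell$ in the marked limit process. Both indices are almost surely unique.

The heights have intensity $C_0e^{-y}dy$ for some $C_0>0$. A point $(y,\ell)$ is maximal in both senses exactly when no other point $(y',\ell')$ has $y'>y-(\ell-\ell')_+$. Mecke's formula gives
$$\mathbf P(i=j)=\mathbf E\int C_0e^{-y}\exp\Big(-C_0e^{-y}\,\mathbf E\big(e^{(\ell-\ell')_+}\mid\ell\big)\Big)dy=p(q).\qquad■$$

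**End of the proof of Theorem 2.1** Clearly (ii) implies (iii), and (iii) implies (iv). If (i) fails, then $q_n\to q<\infty$ along a subsequence. Along it, $(2nh^dL_n)^{1/4}=O\big((\log n)^{(d+2)/8}\big)$. By Theorem 2.2, $(2nh^dL_n)^{1/4}(\theta_n-\hat\theta_n)$ has a limit that is nonzero with probability $1-p(q)>0$. So (iv) fails. ■

Corollary 2.1 follows from (ii) and from Lemma 3.1, with $\beta_0^2=f(\theta)\lim nh^{d+4}$.

### 3.2 Proof of Proposition 3.1

It is classical that a sample looks like a Poisson process near a fixed point; see for instance [8]. We prove the same near the random point $\hat t$, by showing that inserting a nearby observation hardly moves it.

Choose $\delta_n\to0$ so slowly that $m^{1/d}\delta_n\to\infty$ and (c) holds with $\delta=\delta_n$. Call a configuration *$k$-stable* if, for some closed ball $U\subset D$,
$$\mathrm HF\le-k\,\mathrm I\ \text{ on }U,\qquad \max_UF\ge k+\sup_{D\setminus U^\circ}F .$$
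The maximizer of $F$ on $D$ is then unique and interior to $U$. By **(S)**, $\Pi$ is w.h.p. $k_n$-stable, with $k_n=\min(\gamma,\sqrt\kappa)\to\infty$. Adding or deleting one point turns a $k$-stable configuration into a $(k-C)$-stable one with the same ball.

Let $\mathcal E$ be the set of $(k_n/2)$-stable configurations. A superscript $x$ indicates that a point has been added at $x$. If $\Pi^x\in\mathcal E$, then $\Pi$ is $(k_n/4)$-stable with the same ball. Strong concavity and $\nabla K(0)=0$ yield
$$\tfrac14k_n\|\hat t^x-\hat t\|\le\|\nabla F(\hat t^x)\|=\|\nabla K(\hat t^x-x)\|\le C\|\hat t^x-x\|.$$
Consequently,
$$\|\hat t^x-\hat t\|\le Ck_n^{-1}\|x-\hat t\|. \tag{3.4}$$
Let $N_n$ be the point process $m^{1/d}(\Pi-\hat t)$. By Mecke's formula and (3.4), $\mathbf E[\mathbf 1_{\mathcal E}N_n(B(0,M))]\le V_d(2M)^d$. Thus $N_n$ is tight.

Let $g\ge0$ be Lipschitz with support in $B(0,M)$, and let $\chi$ be a bounded Lipschitz function of a matrix. For $0\le s\le1$, put
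$$\phi_n(s)=\mathbf E\big[\mathbf 1_{\mathcal E}\,\chi(\Gamma_n)e^{-sN_n(g)}\big].$$
Mecke's formula gives
$$\phi_n'(s)=-\mathbf E\int\mathbf 1_{\mathcal E}(\Pi^x)\,\chi(\Gamma_n^x)\,g\big(m^{1/d}(x-\hat t^x)\big)\,e^{-sN_n^x(g)}\,mw(x)\,dx .$$
Substitute $x=\hat t+m^{-1/d}v$. The new integrand is bounded, and by (3.4) it vanishes for $\|v\|>2M$. When $\Pi$ is $k_n$-stable, $\Pi^x\in\mathcal E$ for all $x$. By (b), (3.1), (3.4) and the tightness of $N_n$, uniformly in $\|v\|\le2M$,
$$\Gamma_n^x=\Gamma_n+o_P(1),\qquad N_n^x(g)=N_n(g)+g(v)+o_P(1),\qquad w(x)=1+o(1).$$
Therefore $\phi_n'(s)=-\phi_n(s)\int ge^{-sg}+o(1)$ uniformly in $s$. Solving this equation gives
$$\phi_n(1)\to\mathbf E\chi(\Gamma)\,\exp\Big(-\int(1-e^{-g})\Big).$$
So $(\Gamma_n,N_n)$ converges in law to $(\Gamma,N)$, where $N$ is a unit Poisson process independent of $\Gamma$.

By (a) and (b), uniformly on $B(\hat t,\delta_n)$,
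$$F(\hat t)-F(t)=\tfrac\kappa2\big(1+o_P(1)\big)(t-\hat t)^\top\Gamma_n(t-\hat t).$$
At the point of $\Pi$ nearest to $\hat t$, this is $O_P(\kappa m^{-2/d})=o_P(\gamma)$. Hence $t^*\in B(\hat t,\delta_n)$ w.h.p., by (c). The same expansion then shows that $m^{1/d}(t^*-\hat t)$ is tight. It also shows that this vector converges, jointly with $\Gamma_n$, to the unique minimizer of $v^\top\Gamma v$ over $N$.

The matrix $(\det\Gamma)^{-1/(2d)}\Gamma^{1/2}$ preserves volume. It therefore maps this minimizer to the point nearest the origin of a unit Poisson process. That point has density $\exp(-V_d\|x\|^d)$, which proves (2.1). ■

### 3.3 Proof of Lemma 3.1

We begin with a bound valid for any Poisson process with intensity at most $2m$. Put $W_n=(F-\mathbf EF)/\sqrt m$. For $|\alpha|\le3$ and $j\geq2$, the $j$-th cumulant of $\partial^\alpha W_n(t)$ is $O(m^{1-j/2})$, uniformly in $t$. All moments of these derivatives are therefore bounded. Morrey's inequality gives, for all $k$ and $r$,
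$$\sup_t\mathbf E\,\|W_n\|^k_{C^{2,1/2}(B(t,r))}\le C(k,r). \tag{3.5}$$

The rest is an argmax argument in the style of Kim and Pollard [12]. Take $\kappa=mh^2=\beta\sqrt m\to\infty$, and write
$$\Xi_n=\frac{F-\mathbf EF(0)}{\kappa}=\frac{W_n}\beta+e_n,\qquad e_n=\frac{K*w-(K*w)(0)}{h^2}.$$
By (3.1) and the evenness of $K$, $\nabla e_n(0)\to0$ and $\mathrm He_n\to-\mathrm A$ uniformly on $D$. In particular, $e_n(t)\le1-\|t\|^2/C$ on $D$.

The joint cumulants of $W_n$ converge to those of $W$. Together with (3.5), this shows that $\Xi_n\to\Xi$ in law in $C^2$ on every ball. A union bound over unit cubes, using (3.5) with $k=d$, gives for large $M$
$$\mathbf P\Big(\sup_{t\in D,\ \|t\|>M}\Xi_n(t)\ge-M\Big)\le C\sum_{j\in\mathbb Z^d,\ \|j\|>M/2}\|j\|^{-2d}. \tag{3.6}$$
The right side vanishes as $M\to\infty$, and the same bound holds for $\Xi$ on $\mathbb R^d$.

We claim that the maximizer of $\Xi$ is almost surely unique and nondegenerate. Fix $M$ and a $C^2$ function $g$. For almost every $v$, the function $g(t)+v^\top t$ has a unique maximizer on $B(0,M)$, because its maximum is convex in $v$ and hence almost everywhere differentiable. For almost every $v$ it also has no degenerate critical point, by Sard's theorem. By Fubini's theorem, there is a $v$ for which $\Xi(t)+v^\top t$ has both properties almost surely.

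On $B(0,M)$, the function $v^\top t$ is the convolution of $K$ with the square integrable function $v^\top x\,\mathbf 1_{\{\|x\|\le M+1\}}$. If $\beta_0<\infty$, the Cameron–Martin theorem then shows that $\Xi(t)$ and $\Xi(t)+v^\top t$ have equivalent laws on this ball. Letting $M\to\infty$ proves the claim. It is obvious if $\beta_0=\infty$.

Skorokhod's representation and (3.6) now give the convergence of $\hat t$, together with (a) and (b). They also show that $\Xi_n(\hat t)-\sup_{D\setminus B(\hat t,\delta)}\Xi_n$ is bounded away from zero in probability. So (c) holds for any $\gamma=o(\kappa)$, and we take $\gamma=\sqrt\kappa+\kappa m^{-1/d}$. ■

### 3.4 Proof of Lemma 3.2

We use an exponential change of measure, as is done for scan statistics by Siegmund and Yakir [19] and by Chan [7]. Let $\mathbf P_t$ have density $e^{Y(t)}/\mathbf Ee^{Y(t)}$ with respect to $\mathbf P$. Under $\mathbf P_t$, the process $\Pi$ is Poisson with intensity $mw(x)e^{\lambda K(t-x)}\le2m$.

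The following estimates are uniform in $t=bz$ within one unit of $D$. By (3.1),
$$\log\mathbf Ee^{Y(t)}=m\psi(\lambda)w(t)-\lambda u+O\big(b^{-2}(1+\|t\|)\big).$$
Since $\psi(\lambda)\sim\lambda$, equation (3.2) yields
$$\mathbf Ee^{Y(t)}=a^{1-d}b^{-d}\exp\big(-\tfrac12z^\top\mathrm Az+o(1+\|z\|^2)\big). \tag{3.7}$$
Similarly, as functions of $s$ in $C^2(B(0,r))$,
$$\mathbf E_tF(t+s)=mw(t)\int K(s+x)e^{\lambda K(x)}dx+O\big(mh^2(1+\|t\|)\big), \tag{3.8}$$
and the integral equals $1+\lambda R(s)+O(\lambda^2)$. As $h^2/\lambda=(ab)^{-2}$, the remainder in (3.8) is $o(m\lambda)$ for $\|t\|\le ab$. Since $m\lambda=a\sqrt m$, applying (3.5) under $\mathbf P_t$ gives, for every $k$,
$$\sup_{\|t\|\le ab}\mathbf P_t\big(\Delta_r(t)>\eta\big)=O(a^{-k}). \tag{3.9}$$
Put $\Lambda(t)=a+\sup_{B(t,2)}\|\nabla Y\|$. The same estimates give $\mathbf E_t\Lambda(t)^{2d}\le C(a^2+\|z\|)^{2d}$. Finally, since $R$ is $C^3$,
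$$\Delta_r(t)\le2\Delta_{r+1}(s)+C\|t-s\|\qquad\text{for }\|t-s\|\le1. \tag{3.10}$$

Let $t$ be a high point with $\|t\|>ab$ or $\Delta_r(t)>\eta$, and put $\Lambda_0=a+\sup_{B(t,1)}\|\nabla Y\|$. Every $s\in B(t,1/\Lambda_0)$ satisfies $Y(s)\ge Y(t)-1$ and $\Lambda(s)\ge\Lambda_0$. By (3.10), it also belongs to
$$E=\{s:\ \|s\|>ab/2\ \text{ or }\ \Delta_{r+1}(s)>\eta/4\}.$$
The integral of $e^Y\Lambda^d\mathbf 1_E$ over this ball is thus at least $a^{-d-1}/C$. So the number of cubes in the statement is at most $Ca^{d+1}\int e^Y\Lambda^d\mathbf 1_E$, where the integral runs over the points within one unit of $D$. By (3.7), (3.9) and the Cauchy–Schwarz inequality under $\mathbf P_s$, its expectation is at most
$$Ca^2\int e^{-\|z\|^2/C}\,(a^2+\|z\|)^d\,\big(\mathbf 1_{\{\|z\|>a/2\}}+a^{-k/2}\big)\,dz .$$
This tends to zero when $k$ is large.

For the second assertion, we may assume that $\delta<1$ and that $\mathrm HR$ is negative definite on $B(0,\delta)$. Suppose that $\|t\|\le ab$ and that $\Delta_2(t)$ is small enough. Then $F$ is strictly concave on $B(t,\delta)$, and $F<F(t)$ on $B(t,2)\setminus B(t,\delta)$. The maximizer of $F$ on $B(t,2)$ is therefore unique, and it is the required peak. ■

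### 3.5 Proof of Proposition 3.2

High local maxima of smooth stationary Gaussian fields are known to be asymptotically Poisson; see Beliaev and Hegde [5]. Here we must also follow the observations near each maximum.

Put $\xi(t)=\nabla F(t)/\sqrt m$. For $\|v\|\le ra$, Taylor's formula gives
$$Y(t+v/a)-Y(t)=\xi(t)^\top v+a^2\big(R(v/a)-R(0)\big)+O\big(\Delta_r(t)\|v\|^2\big). \tag{3.11}$$
The middle term tends to $-v^\top\mathrm Gv/2$ locally uniformly. Call $t$ *good* if $\Delta_5(t)\le\eta$. We fix $\eta$ so small that every good $t$ satisfies $F(s)<F(t)$ for $1\le\|s-t\|\le5$, and
$$-C\|v\|^2\le Y(t+v/a)-Y(t)-\xi(t)^\top v\le-\|v\|^2/C\qquad\text{for }\|v\|\le5a. \tag{3.12}$$

**Lemma 3.3** *For all $y$ and all $t=bz$ within one unit of $D$,*
$$\mathbf P\big(Y(t)\ge y\big)\le C(ab)^{-d}e^{-y-\|z\|^2/C}. \tag{3.13}$$
*Next, fix $z$, a compact interval $J$ and a sequence $y_n=O(\log a)$, and let $t=bz$. Under the finite measures*
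$$\mathbf Q_n=e^{y_n}(ab)^d\,\mathbf P\big(\,\cdot\,\cap\{Y(t)-y_n\in J\}\big),$$
*we have $\Delta_r(t)\to0$ in measure for every $r$, and the distribution of $(Y(t)-y_n,\xi(t))$ converges weakly to*
$$\frac{e^{-z^\top\mathrm Az/2-y}}{\sigma\sqrt{2\pi}}\,\mathbf 1_J(y)\,dy\ \otimes\ \mathcal N(0,\mathrm G).$$
*If $c_n\to c<\infty$, the convergence holds jointly with that of $a(\Pi-t)$ to an independent Poisson process with intensity $c$.*

**Proof of Lemma 3.3** Under $\mathbf P_t$, split $\Pi$ into $\lceil m\rceil$ independent, identically distributed Poisson processes. Their contributions to $(F(t),\nabla F(t))$ have bounded third moments. Their covariance tends to $\operatorname{diag}(\sigma^2,\mathrm G)$, uniformly in $t$. By the multivariate Berry–Esseen theorem [4], the law of $(Y(t)/a,\xi(t))$ differs from the Gaussian law with the same mean and covariance by $O(m^{-1/2})=o(1/a)$, uniformly over convex sets.

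In particular, $\mathbf P_t(y\le Y(t)\le y+1)\le C/a$ for all $y$. For any event $\mathcal A$,
$$\mathbf P(\mathcal A)=\mathbf Ee^{Y(t)}\;\mathbf E_t\big[e^{-Y(t)}\mathbf 1_{\mathcal A}\big]. \tag{3.14}$$
Summing over unit intervals and using (3.7) gives (3.13).

Now fix $z$. We have $m(1-w(t))=O(\sqrt m/a)$ and $\int\nabla K\,e^{\lambda K}=0$. So (3.8) shows that the $\mathbf P_t$-mean of $(Y(t)/a,\xi(t))$ tends to zero. Since $y_n/a\to0$, for every bounded interval $J'$ and every convex set $B$,
$$a\,\mathbf P_t\big(Y(t)-y_n\in J',\ \xi(t)\in B\big)\to\frac{|J'|}{\sigma\sqrt{2\pi}}\;\mathcal N(0,\mathrm G)(B). \tag{3.15}$$
Together with (3.7) and (3.14), this proves the weak convergence. Also, $\mathbf Q_n\le Ca\,\mathbf P_t$, so (3.9) gives the assertion on $\Delta_r(t)$.

Finally, let $c_n\to c<\infty$ and fix $M$. Under $\mathbf P_t$, the restriction of $a(\Pi-t)$ to $B(0,M)$ converges in total variation to a Poisson process with intensity $c$. Each of its points contributes $O(\lambda)$ to $Y(t)$ and $O(m^{-1/2})$ to $\xi(t)$. The remaining points are independent of these. They satisfy the same Gaussian approximation, because the removed ball has bounded mass. Hence (3.15) holds conditionally on the restriction, uniformly when it has a bounded number of points. The conditional left side is always at most $C$, so dominated convergence completes the proof. ■

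**Proof of Proposition 3.2** We bound the tails, compute the mean measures, and then apply a Poisson approximation.

*Tails.* A unit cube contains a bounded number of peaks. So, by Lemma 3.2, the expected number of high peaks that are not good tends to zero. At a good peak, $\xi(\tau)=0$, and (3.12) gives $|Y-Y(\tau)|\le C$ on $B(\tau,1/a)$. These balls are disjoint and have volume $V_da^{-d}$. Integrating (3.13) proves the last assertion of the proposition for peaks. For sample points it follows from Mecke's formula and (3.13), since $mb^d=c_n(ab)^d$.

*Mean measure of the peaks.* Let $\varphi$ be continuous with compact support in $\mathbb R^d\times\mathbb R\times[0,\infty]$. Except in part 2, we take it independent of the last coordinate. With sums running over good peaks,
$$\mathbf E\sum_\tau\varphi\big(\tau/b,Y(\tau),\ell(\tau)\big)=\frac1{V_d}\int(ab)^d\;\mathbf E\sum_{\tau\in B(bz,1/a)}\varphi\big(\tau/b,Y(\tau),\ell(\tau)\big)\,dz .$$
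The inner sum has at most one term. It vanishes unless $z$ and $Y(bz)$ lie in fixed compact sets. We may therefore apply Lemma 3.3 at $t=bz$ with $y_n=0$, and (3.13) provides domination in $z$.

As $\Delta_6(t)\to0$ under $\mathbf Q_n$, the maximizer $\tau$ of $F$ on $B(t,2)$ is a peak, and it is good by (3.10). Writing $\xi=\xi(t)$, we obtain from (3.11) and (3.12) that, in $\mathbf Q_n$-measure,
$$a(\tau-t)=\mathrm G^{-1}\xi+o(1),\qquad Y(\tau)=Y(t)+\tfrac12\xi^\top\mathrm G^{-1}\xi+o(1).$$
No other peak can lie in $B(t,1/a)$.

In part 2, the same expansions show that $\ell(\tau)$ converges jointly to the minimum of $\frac12(v-\mathrm G^{-1}\xi)^\top\mathrm G(v-\mathrm G^{-1}\xi)$ over the points $v$ of an independent Poisson process with intensity $c$. By stationarity, this minimum $\ell$ is independent of $\xi$, and
$$\mathbf P(\ell>x)=\exp\big(-cV_d(2x)^{d/2}/\sqrt{\det\mathrm G}\big).$$
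This is the law (2.2). The expected sum therefore tends to
$$\frac1{V_d}\iint\mathbf 1_{\{\|\mathrm G^{-1}\xi\|<1\}}\;\mathbf E\,\varphi\big(z,\,y+\tfrac12\xi^\top\mathrm G^{-1}\xi,\,\ell\big)\;\mathcal N(0,\mathrm G)(d\xi)\,\mu(dz,dy).$$
Translating $y$ cancels the exponent of the Gaussian density. The domain of $\xi$ has volume $V_d\det\mathrm G$. So the limit equals $\nu\int\mathbf E\varphi(z,y,\ell)\,d\mu$, as required.

*Mean measure of the sample points when $c_n\to0$.* We have $-d\log a\le\log c_n\le0$, so the sample points whose images lie in a fixed compact set are high. Inserting a point at $t$ changes $Y(t)$ and $\Delta_r(t)$ by $o(1)$, and leaves $\xi(t)$ unchanged. Mecke's formula and Lemma 3.3, with $y_n=\log c_n$, show that the mean measure of $(T/b,Y(T)-\log c_n,\xi(T))$ converges to $\mu\otimes\mathcal N(0,\mathrm G)$. The convergence is weak when the first two coordinates are restricted to a bounded box.

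Call $T\in\Pi$ a *leader* if $F(T)>F(T')$ for every other $T'\in\Pi\cap B(T,1)$. If $T$ is good and is not a leader, then (3.12) places another point of $\Pi$ within $C\|\xi(T)\|/a$ of $T$. The limiting configuration in Lemma 3.3 is now empty. Hence the expected number of non-leaders with image in a compact set tends to zero, and we may keep only the leaders. Like peaks, they are more than one unit apart.

*Poisson approximation.* In part 3, regard the peaks and the leaders as one process on two disjoint copies of the state space. Let $\mathcal B$ be a finite union of relatively compact boxes. By Kallenberg's criterion [11, Proposition 16.17], it suffices to show that the mean number of points in $\mathcal B$ and the probability that $\mathcal B$ is empty converge to their Poisson values. The means have been treated above.

Partition $\mathbb R^d$ into cubes of diameter $1/2$. Let $\alpha$ range over the pairs consisting of a cube and a type (peak or leader). Let $I_\alpha\in\{0,1\}$ count the points of that type in that cube whose image lies in $\mathcal B$. Write $\alpha\sim\alpha'$ if the two cubes are at distance at most 4. The variable $I_\alpha$ depends only on $\Pi$ within distance 2 of its cube, so it is independent of the family $\{I_{\alpha'}:\alpha'\not\sim\alpha\}$. Theorem 1 of Arratia, Goldstein and Gordon [3] then gives
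$$\Big|\mathbf P\Big(\sum_\alpha I_\alpha=0\Big)-e^{-\sum_\alpha\mathbf EI_\alpha}\Big|\le\sum_{\alpha\sim\alpha'}\mathbf EI_\alpha\,\mathbf EI_{\alpha'}+\sum_{\alpha\sim\alpha',\ \alpha\ne\alpha'}\mathbf E(I_\alpha I_{\alpha'}).$$

Each index has a bounded number of neighbors, and $\sum_\alpha\mathbf EI_\alpha$ is bounded. Moreover $\max_\alpha\mathbf EI_\alpha\to0$, because $b\to\infty$ and the limiting mean measures have a density in $z$. So the first sum tends to zero.

The second sum is bounded by the expected number of pairs of counted points at distance at most 5. By Lemma 3.2, pairs containing a point that is not good contribute $o(1)$. Two good points of the same type cannot form such a pair: their distance would exceed 1, so each would be strictly lower than the other.

The remaining pairs consist of a good leader $T$ and a peak $\tau$. For them, (3.12) gives
$$\log(1/c_n)-C\le Y(\tau)-Y(T)\le C\|\xi(T)\|^2 .$$
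The left side tends to infinity, while $\xi(T)$ is tight under the mean measure. The expected number of these pairs therefore tends to zero, and the proposition follows. ■
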